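\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathtools,enumerate,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\ave}{ave}

\begin{document}

\title[Quantization Levels for Self-triggered Consensus]{Quantization Levels Needed for Self-triggered Consensus under Arbitrary Fast Sampling of Relative States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In Wakaiki's self-triggered consensus algorithm, $N$ integrators sample their relative states through a uniform quantizer whose range shrinks exponentially. We determine how many quantization levels are needed if the algorithm is to work for all sufficiently small triggering thresholds and maximum inter-event times. For large $N$, the worst case over connected graphs of maximum degree at most $d$, where $4\leq d<N$, is $\Theta(Nd)$, whereas the original sufficient condition can demand order $N^2d$. If out-of-range measurements are clipped and only consensus is required, then the worst case over all connected graphs is $(1+o(1))N^2/8$. The lower bounds hold for every zooming rate and every initial range. They come from networks that jam because the two ends of an edge read different quantized values.
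\end{abstract}

\maketitle

\section{Introduction}

A digital implementation of a consensus protocol has two finite resources: the number of measurements and the accuracy of each measurement. Self-triggered sampling saves the first by letting every agent schedule its own measurements \cite{DePersis2013,Fan2015}. The zooming-in technique \cite{Brockett2000} saves the second by shrinking the range of a finite-level quantizer as the states approach each other.

Wakaiki \cite{Wakaiki2022} combined the two for agents that sense only relative states. His main result, Theorem~4.6 of \cite{Wakaiki2022}, gives exponential consensus without quantizer saturation, for a suitable zooming rate, if
\begin{equation}\label{eq:old}
\delta_i+\frac{d_i}{R}<\frac{\gamma}{2\Gamma_\infty(\gamma)}\qquad\text{for every agent $i$}.
\end{equation}
Here $\delta_i$ is the triggering threshold, $d_i$ is the degree, $R$ is the number of levels, $\gamma$ is at most the algebraic connectivity, and $\Gamma_\infty(\gamma)\geq1$ is an overshoot constant. With $N$ agents, \eqref{eq:old} demands $\Omega(N^2)$ levels on a path. It demands $\Omega(N^3)$ levels when half of the agents form a clique and the rest form a path attached to it.

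This guarantee remains valid, with the same zooming rate, when thresholds or maximum inter-event times are lowered. We ask how few levels a guarantee with this property can use. One might expect the quantizer to become harmless when the agents sample fast and the range shrinks slowly. We show that it does not. Our contributions are the following.

1. For large $N$ and $4\leq d<N$, we construct a graph of maximum degree at most $d$ on which no $R\leq Nd/5000$ suffices. For every zooming rate and initial range, there are arbitrarily small thresholds and maximum inter-event times, and an initial state, for which the quantizer saturates. If saturated measurements are clipped, then the agents never reach consensus.

2. The right-hand side of \eqref{eq:old} can be replaced by $1/(300N)$ on every connected graph, at the cost of at most doubling the initial range. Hence the order $Nd$ is optimal.

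3. For consensus with clipped measurements, we also find the leading constant. Every odd $R>N^2/8+1$ suffices on all connected graphs, and for large $N$ there is a graph on which no $R\leq N^2/8-6N^{3/2}$ does.

The lower bounds do not say that every tuning fails. For slow zooming, the failing tunings depend on the zooming rate, and they have one common threshold and two very different maximum inter-event times. In contrast, three levels give consensus with clipped measurements when all agents sample at the same instants; see Remark~\ref{rem:sync}. The gap between $3$ and $N^2/8$ is thus the price of asynchrony.

To the best of our knowledge, \eqref{eq:old} is the best earlier condition for this algorithm, and no lower bound has been given for it. Table~\ref{table} shows the comparison. Static quantization of continuously available relative states is studied in \cite{Dimarogonas2010,Guo2013}. De Persis and Frasca \cite{DePersis2013} allow asynchronous samples through an infinite-level uniform quantizer and obtain practical consensus with a different, ternary control law. The synchronous coding scheme of \cite{Li2011} works with a number of levels independent of $N$, but it uses absolute states. The closest negative result that we know is an example of Nedi\'c et al.\ \cite{Nedic2009}, in which rounding errors of one sign accumulate over the network. There the agents do agree, and the loss is in the accuracy of the limit.

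\begin{table}[b]
\caption{Worst-case number of levels for a guarantee that covers all sufficiently fast sampling.}\label{table}
\centering
\begin{tabular}{l|ll}
& Condition \eqref{eq:old} & This study\\\hline
No saturation, degree at most $d$ ($d\geq4$) & $\Omega(N^2d)$ & $\Theta(Nd)$\\
Consensus with clipping, all graphs & $\Omega(N^3)$ & $(1+o(1))N^2/8$
\end{tabular}
\end{table}

The difficulty in the lower bound is that the quantization errors cannot be chosen by an adversary. They are generated by the algorithm, and they must stay biased forever. We obtain the bias from the triggering rule. A rapidly sampling agent can chatter at the boundary of the dead zone of a neighbor, and so be held in place by it, with an amplitude too small to trigger that neighbor. A complete bipartite graph with $b$ agents on each side can hold a load of almost $b^2$ quantization steps in this way. A tree then concentrates the load on a single edge.

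Section~\ref{sec:model} describes the system, and Section~\ref{sec:prelim} collects basic estimates. Section~\ref{sec:upper} gives the sufficient conditions. Section~\ref{sec:lower} contains the construction and the main result, and Section~\ref{sec:conclusion} lists open questions.

Notation: The vector of ones is $\mathbf 1$, and $e_i$ is the $i$-th unit vector. For $x\in\mathbb R^N$, we write $\ave(x)$ for the mean of its entries and $\osc(x)\coloneqq\max_ix_i-\min_ix_i$. The graph Laplacian is $L$, and its second smallest eigenvalue is $\lambda_2$. As in \cite{Wakaiki2022}, for $0<\gamma\leq\lambda_2$ we set
\[
\Gamma_\infty(\gamma)\coloneqq\sup_{t\geq0}e^{\gamma t}\big\|e^{-Lt}-\mathbf 1\mathbf 1^\top/N\big\|_\infty<\infty .
\]

\section{System Model}\label{sec:model}

\subsection{Multi-agent system}
There are $N\geq2$ agents with scalar dynamics $\dot x_i=u_i$, placed on the vertices of a graph $G$. Agent $i$ has the neighbor set $\mathcal N_i$ and the degree $d_i$. The following assumption is in force throughout.

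\begin{assumption}\label{assump}
The graph $G$ is simple, undirected, and connected. The initial state satisfies $|x_i(0)-\ave(x(0))|\leq E_0$ for all $i$, where $E_0>0$ is known.
\end{assumption}

\subsection{Quantization scheme}
The number of levels is always odd, $R=2R_0+1\geq3$. For a margin $\rho\geq2$ and a zooming rate $\omega>0$, the range and the half-width of a cell are
\[
E(t)\coloneqq\rho E_0e^{-\omega t},\qquad \Delta(t)\coloneqq E(t)/R .
\]
The choice in \cite{Wakaiki2022} is $\rho=2\Gamma_\infty(\gamma)$. Let $\nu$ be the odd function with
\[
\nu(y)\coloneqq\min\big\{R_0,\ \lceil (y-1)/2\rceil\big\},\qquad y\geq0 .
\]
A measurement $z$ taken at time $t$ has the \emph{level} $\nu(z/\Delta(t))$ and the quantized value $2\Delta(t)\nu(z/\Delta(t))$. For $|z|\leq E(t)$, this is the quantizer of \cite{Wakaiki2022}. For $|z|>E(t)$, where that quantizer is undefined, we have extended it by clipping.

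Let $0=t_0^i<t_1^i<\cdots$ be the sampling times of agent $i$. On $[t_k^i,t_{k+1}^i)$, its held levels and its input are
\[
\nu_{ij}(t)\coloneqq\nu\bigg(\frac{x_i(t_k^i)-x_j(t_k^i)}{\Delta(t_k^i)}\bigg),\qquad
u_i(t)\coloneqq-2\Delta(t_k^i)\sum_{j\in\mathcal N_i}\nu_{ij}(t).
\]
The unsaturation condition is
\begin{equation}\label{eq:unsat}
|x_i(t_k^i)-x_j(t_k^i)|\leq E(t_k^i)\qquad\text{for all $i$, $k$, and $j\in\mathcal N_i$}.
\end{equation}

\subsection{Triggering mechanism}
Agent $i$ has a threshold $\delta_i>0$ and a maximum inter-event time $\tau_{\max}^i>0$, which we call its \emph{time-out}. It samples at
\begin{equation}\label{eq:trigger}
t_{k+1}^i\coloneqq\min\Big\{t_k^i+\tau_{\max}^i,\ \inf\big\{t>t_k^i:|(Lx(t))_i-(Lx(t_k^i))_i|\geq\delta_iE(t)\big\}\Big\}.
\end{equation}
These are the times computed by the self-triggered algorithm in Section~5 of \cite{Wakaiki2022}. The lower bound on inter-event times introduced there for the analysis is inactive, so we omit it. We can write
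\begin{equation}\label{eq:fg}
\dot x=-Lx+f+g,
\end{equation}
where $f_i(t)\coloneqq(Lx(t))_i-(Lx(t_k^i))_i$ and $g_i(t)\coloneqq(Lx(t_k^i))_i+u_i(t)$ on $[t_k^i,t_{k+1}^i)$. We always have $|f_i(t)|\leq\delta_iE(t)$, and $|g_i(t)|\leq d_i\Delta(t_k^i)$ if the sample at $t_k^i$ is unsaturated.

\begin{definition}\label{def:safe}
The number $R$ is \emph{safe} for $G$ if there exist $\omega>0$, $\rho\geq2$, and $\varepsilon>0$ such that \eqref{eq:unsat} holds for all thresholds and time-outs in $(0,\varepsilon]$ and all initial states in Assumption~\ref{assump}. It is \emph{convergent} for $G$ if the same is true with \eqref{eq:unsat} replaced by $\lim_{t\to\infty}\osc(x(t))=0$.
\end{definition}

In these terms, Theorem~4.6 of \cite{Wakaiki2022} shows that $R$ is safe if $R>2\Gamma_\infty(\gamma)\max_id_i/\gamma$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic properties of samples}
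\begin{lemma}\label{lem:basic}
Let $\bar\tau\geq\max_i\tau_{\max}^i$ and $U\coloneqq NRe^{\omega\bar\tau}$. Then the following statements hold.
\begin{enumerate}[a)]
\item $|u_i(t)|\leq U\Delta(t)$.
\item $t_{k+1}^i-t_k^i\geq\min\{\tau_{\max}^i,\ \delta_ie^{-2\omega\bar\tau}/(2N^2)\}$.
\item Suppose that $(2U+\omega R)\tau_{\max}^i\leq\eta\leq1$. For $j\in\mathcal N_i$ and $y\coloneqq(x_i-x_j)/\Delta$,
\[
\nu(y(t)-\eta)\leq\nu_{ij}(t)\leq\nu(y(t)+\eta).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
a) This follows from $|\nu_{ij}|\leq R_0$ and $\Delta(t_k^i)\leq e^{\omega\bar\tau}\Delta(t)$.

b) By a), we have $|f_i(t)|\leq2NU\Delta(t_k^i)(t-t_k^i)\leq2N^2e^{2\omega\bar\tau}(t-t_k^i)E(t)$.

c) Since $\dot y=\omega y+(u_i-u_j)/\Delta$, the truncation of $y$ to $[-R,R]$ is Lipschitz with constant $2U+\omega R$. It has therefore changed by at most $\eta$ since the last sample. Truncating $y$ does not affect $\nu(y)$ or $\nu(y\pm\eta)$, because $\nu=R_0$ on $(R-2,\infty)$.
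\end{proof}

By b), the state is defined for all $t\geq0$ and is piecewise linear. By a), the condition \eqref{eq:unsat} implies $\osc(x(t))\to0$. Hence every safe $R$ is convergent.

\subsection{Response of an edge to disturbances}
The analysis in \cite{Wakaiki2022} keeps all differences $x_i-x_j$ within the range, although only neighbors are measured. For neighbors, the response to disturbances has a bound that does not involve $\lambda_2$. The next proposition is proved in Appendix~A.

\begin{proposition}\label{prop:heat}
For adjacent vertices $v$ and $w$,
\[
\int_0^\infty\|e^{-Lt}(e_v-e_w)\|_1\,dt\leq88N .
\]
\end{proposition}

\begin{lemma}\label{lem:weighted}
For adjacent vertices $v$ and $w$ and for $0<\omega\leq\lambda_2/2$,
\[
\int_0^\infty e^{\omega t}\|e^{-Lt}(e_v-e_w)\|_1\,dt\leq150N .
\]
\end{lemma}
\begin{proof}
Let $L\phi=e_v-e_w$. By the maximum principle, $\osc(\phi)=\phi_v-\phi_w$. Moreover, $(\phi_v-\phi_w)^2\leq\phi^\top L\phi=\phi_v-\phi_w$. After adding a constant, we may thus assume that $\|\phi\|_\infty\leq1/2$. For $t\geq1/\lambda_2$, the spectral norm of $Le^{-Lt}$ is $\lambda_2e^{-\lambda_2t}$, and hence
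\[
\|e^{-Lt}(e_v-e_w)\|_1\leq\sqrt N\,\|Le^{-Lt}\phi\|_2\leq\frac N2\lambda_2e^{-\lambda_2t}.
\]
The integral over $[1/\lambda_2,\infty)$ is therefore at most $N$. By Proposition~\ref{prop:heat}, the rest is at most $88e^{1/2}N<146N$.
\end{proof}

\section{Consensus Analysis}\label{sec:upper}

\subsection{Unsaturated measurements}
\begin{theorem}\label{thm:safe}
Let $0<\omega\leq\lambda_2/2$ and $\rho\geq4\Gamma_\infty(\omega)$. If
\begin{equation}\label{eq:new}
\kappa\coloneqq\max_i\bigg(\delta_i+\frac{d_ie^{\omega\tau_{\max}^i}}{R}\bigg)\leq\frac1{300N},
\end{equation}
then \eqref{eq:unsat} holds and $\osc(x(t))\leq NE(t)$ for all $t\geq0$. In particular, every $R>300N\max_id_i$ is safe.
\end{theorem}
\begin{proof}
Suppose that no sample before time $t$ is saturated. Then $\|f(s)+g(s)\|_\infty\leq\kappa E(s)$ for $s<t$. For adjacent $v$ and $w$, \eqref{eq:fg} and Lemma~\ref{lem:weighted} give
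\begin{align*}
|x_v(t)-x_w(t)|&\leq2\Gamma_\infty(\omega)E_0e^{-\omega t}+\kappa\int_0^t\|e^{-L(t-s)}(e_v-e_w)\|_1E(s)\,ds\\
&\leq\Big(\frac12+150N\kappa\Big)E(t)\leq E(t).
\end{align*}
Thus there is no first saturated sample, and the estimate holds for all $t$. Summing it along a path bounds $\osc(x(t))$.
\end{proof}

Section~\ref{sec:lower} shows that the order of the quantization term in \eqref{eq:new} is optimal. For the threshold term, a simple example suffices.

\begin{example}
Let $N=2a+2\geq40$, and join the centers of two stars with $a$ leaves each. The agents of one star start at $E_0$ and the others at $-E_0$. Fix $\omega\leq1$ and $\rho\geq2$, and let all thresholds be $\delta=8/N$. The time-out is $t_1\coloneqq(\log\rho)/\omega$ for the leaves and $1/(4\omega)$ for the centers. We show that saturation occurs for every $R\geq4\rho/\delta$, although $\kappa\to8/N$ as $R\to\infty$.

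Assume \eqref{eq:unsat}, and write the states of the centers as $\pm(E_0-z)$. The leaves rest until they sample again. Up to that time, $\dot z=-(a+2)z+2E_0-f_i-g_i$, where $i$ is the upper center. Since $E\geq E_0$ on $[0,t_1]$,
\[
|z(t)|\leq\frac{2E_0}{a+2}+\frac{\rho E_0}{R}+\frac{\delta E(t)}{a+1}<\delta E(t).
\]
Hence the leaves are not triggered before $t_1$. The centers sample at some $s\in[t_1-1/(4\omega),t_1]$, where $E(s)\leq1.3E_0$. Their distance is then at least $2E_0-2\delta E(s)>E(s)$, a contradiction.
\end{example}

\subsection{Clipped measurements}
We use Mantel's theorem \cite{Mantel1907}: a triangle-free graph with $k$ vertices has at most $k^2/4$ edges.

\begin{theorem}\label{thm:clip}
Let $R>N^2/8+1$. There exist $\varepsilon,C>0$, depending only on $N$ and $R$, such that if $\omega$ and all time-outs are at most $\varepsilon$, then $\osc(x(t))\leq CE(t)$ for all $t\geq0$, whatever the thresholds are. In particular, $R$ is convergent.
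\end{theorem}
\begin{proof}
Set $U_0\coloneqq2NR$, $T\coloneqq N^2R$, and $Y\coloneqq4U_0T+2NR+2$. Choose $\varepsilon$ so that
\[
(2U_0+\varepsilon R)\varepsilon\leq\tfrac14,\qquad N^2R(e^{\varepsilon^2}-1)\leq1,\qquad e^{\varepsilon T}\leq1+1/Y .
\]
Lemma~\ref{lem:basic} applies to all agents with $U\leq U_0$ and $\eta=1/4$. An agent at the maximum has $\nu_{ij}\geq\nu(-1/4)=0$ for all neighbors $j$. Hence $\max_ix_i$ is nonincreasing. Likewise, $\min_ix_i$ is nondecreasing.

\emph{Step 1.} Let $S$ be a set of agents with $1\leq|S|\leq N/2$. Suppose that $x_i(t)-x_j(t)\geq R\Delta(t)$ for all $i\in S$ and $j\notin S$. We claim that
\begin{equation}\label{eq:drift}
\sum_{i\in S}u_i(t)\leq-\Delta(t).
\end{equation}
By Lemma~\ref{lem:basic}.c), every edge satisfies $|\nu_{ij}+\nu_{ji}|\leq1$, and this sum vanishes unless $(x_i-x_j)/\Delta$ is within $1/4$ of an odd integer. Three such numbers cannot add up to zero. The edges with $\nu_{ij}+\nu_{ji}\neq0$ therefore form a triangle-free graph, and at most $N^2/16<R_0$ of them lie inside $S$. At least one edge leaves $S$, and on every such edge the end $i\in S$ holds $\nu_{ij}=R_0$. Hence the integer $\sum_{i\in S}\sum_{j\in\mathcal N_i}\nu_{ij}$ is at least $1$. Replacing each $\Delta(t_k^i)$ by $\Delta(t)$ changes $\sum_{i\in S}u_i$ by at most $N^2R(e^{\varepsilon^2}-1)\Delta(t)\leq\Delta(t)$. This proves \eqref{eq:drift}.

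\emph{Step 2.} Fix $t_0\geq0$ and put $\Delta_0\coloneqq\Delta(t_0)$. We claim that
\begin{equation}\label{eq:window}
\osc(x(t_0))\geq Y\Delta_0\quad\Longrightarrow\quad\osc(x(t_0+T))\leq\osc(x(t_0))-\Delta_0 .
\end{equation}
Replacing $x$ by $-x$ if necessary, assume that at most $N/2$ agents are strictly above the midpoint of the extreme states at time $t_0$. Let $\bar x_S$ be the mean of $x$ over $S$, and define
\[
\Psi\coloneqq\max_{S\neq\emptyset}\Big(\bar x_S+\frac{|S|R\Delta_0}{2}\Big).
\]
Then $\max_ix_i\leq\Psi\leq\max_ix_i+NR\Delta_0/2$. Let $S$ attain the maximum at a time $t\in[t_0,t_0+T]$. Comparing $S$ with the sets obtained by removing or adding one agent gives
\[
x_i\geq\bar x_S-\frac{(|S|-1)R\Delta_0}{2}\quad(i\in S),\qquad
x_j\leq\bar x_S-\frac{(|S|+1)R\Delta_0}{2}\quad(j\notin S),
\]
where the first inequality is trivial if $|S|=1$. Thus $S$ lies at least $R\Delta_0\geq R\Delta(t)$ above its complement. Moreover, $x_i(t)\geq\max_jx_j(t)-NR\Delta_0$ for $i\in S$. By Lemma~\ref{lem:basic}.a),
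\[
x_i(t_0)\geq\max_jx_j(t_0)-(2U_0T+NR)\Delta_0>\max_jx_j(t_0)-Y\Delta_0/2 .
\]
All agents of $S$ were therefore above the midpoint at $t_0$, and so $|S|\leq N/2$. By \eqref{eq:drift}, the right derivative of $\Psi$ is at most $-2\Delta(t)/N\leq-\Delta_0/N$. Hence $\Psi$ falls by at least $NR\Delta_0$ on $[t_0,t_0+T]$, and $\max_ix_i$ falls by at least $NR\Delta_0/2\geq\Delta_0$. This proves \eqref{eq:window}.

\emph{Step 3.} Let $w_k\coloneqq\osc(x(kT))/\Delta(kT)$. Since $\rho\geq2$, we have $w_0\leq R\leq Y$. We always have $w_{k+1}\leq(1+1/Y)w_k$, and \eqref{eq:window} gives $w_{k+1}\leq(1+1/Y)(w_k-1)$ if $w_k\geq Y$. By induction, $w_k\leq Y+1$ for all $k$. Hence $\osc(x(t))\leq2(Y+1)\Delta(t)$ for all $t\geq0$.
\end{proof}

\begin{remark}\label{rem:sync}
If all agents have the same sampling times, then $\nu_{ij}+\nu_{ji}=0$, and the proof works for every $R\geq3$. By Lemma~\ref{lem:basic}.b), this happens when the agents share a time-out that is small compared with the thresholds.
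\end{remark}

\section{Lower Bounds}\label{sec:lower}

\subsection{Layered network}
Fix integers $b\geq3$, $m\geq2$, and $p\geq0$. Take a complete binary tree whose layers are $V_m$ (the root), $V_{m-1},\dots,V_2$ (the $2^{m-2}$ leaves). For $m=2$, it is a single vertex. For each vertex of $V_2$, add a complete bipartite graph with $b$ vertices in a layer $V_1$ and $b$ vertices in a layer $V_0$, and join that vertex of $V_2$ to these $b$ vertices of $V_1$. The resulting graph $H$ has $|H|=2^{m-1}(b+1)-1$ vertices.

The graph $G(b,m,p)$ consists of two copies of $H$ whose roots are joined by a path with $p$ interior vertices. Its maximum degree is $b+1$. Continuing the numbering along the path and through the second copy, we obtain layers $V_0,\dots,V_M$, where
\[
M=2m+p+1,\qquad N=2^m(b+1)-2+p .
\]
For $1\leq k\leq m$, a vertex of $V_k$ has one neighbor in $V_{k+1}$ and $c_k$ neighbors in $V_{k-1}$, where $c_1=c_2=b$ and $c_k=2$ for $k\geq3$. We call the agents of $V_0\cup V_M$ \emph{outer} and the others \emph{inner}.

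The initial state is
\begin{equation}\label{eq:initial}
x_i(0)=-k\ell\quad(i\in V_k),\qquad\text{where }0<\ell\leq\min\{\Delta(0),E_0/M\}.
\end{equation}
It satisfies Assumption~\ref{assump}. Our thresholds and time-outs will be constant on each layer. All agents of $V_k$ then have the same sampling times and the same state $\xi_k$. Put
\[
z_k\coloneqq\xi_k-\xi_{k+1},\qquad y_k\coloneqq z_k/\Delta\qquad(0\leq k<M).
\]
If $s$ denotes the latest sampling time of the layer concerned, then
\begin{equation}\label{eq:layers}
\begin{aligned}
\dot\xi_0&=-2b\Delta(s)\nu(y_0(s)),\\
\dot\xi_k&=2\Delta(s)\big(c_k\nu(y_{k-1}(s))-\nu(y_k(s))\big)\qquad(1\leq k\leq m).
\end{aligned}
\end{equation}
The remaining layers obey equations with the same signs. Define $t_*\geq0$ by $\Delta(t_*)=\ell$. No agent moves on $[0,t_*]$, and $y_k(t_*)=1$ for all $k$.

\subsection{Slow zooming}
The integer $n_k$ in the next proposition is the level that an edge between $V_k$ and $V_{k+1}$ may have to carry.

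\begin{proposition}\label{prop:jam}
Suppose that integers $1=n_0\leq n_1\leq\dots\leq n_m=R_0$ satisfy
\begin{equation}\label{eq:capacity}
(c_k-\omega m)\,n_{k-1}>n_k\qquad(1\leq k\leq m),
\end{equation}
and that $M\geq36K$, where $K\coloneqq b/(b-n_1)$. Let the outer agents have any time-out $\tau>0$, and let all agents have a common threshold $\delta$ with
\[
\sigma\coloneqq\delta R/b\leq\min\{1/4,\ \omega\tau\}.
\]
If the common time-out $h$ of the inner agents is sufficiently small, then the solution starting from \eqref{eq:initial} satisfies
\[
\osc(x(t))\geq\tfrac12\osc(x(0))\qquad\text{for all $t\geq0$}.
\]
\end{proposition}

\begin{proof}
Let $h\leq\tau$, and apply Lemma~\ref{lem:basic} with $\bar\tau=\tau$. The inter-event times of the outer agents have a lower bound $\tau_0>0$ that is independent of $h$. Put $\eta\coloneqq(2U+\omega R)h$. Since $n_1<b$ by \eqref{eq:capacity}, we can take $h$ so small that
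\begin{equation}\label{eq:h}
\eta\leq\tfrac18,\qquad2\eta\leq\omega\tau_0,\qquad2n_1e^{\omega h}\leq b+n_1 .
\end{equation}
The level of $z_k$ held by an inner layer lies between $\nu(y_k-\eta)$ and $\nu(y_k+\eta)$. For $i\in V_0$, we have $(Lx)_i=bz_0$. Hence the latest sampling time $s$ of $V_0$ satisfies
\begin{equation}\label{eq:outer}
|z_0(t)-z_0(s)|\leq\sigma\Delta(t).
\end{equation}
Equality is reached at the next sampling time unless that sample is caused by the time-out. The same holds for $V_M$ and $z_{M-1}$.

\emph{Step 1: the layers stay ordered.} We claim that
\begin{equation}\label{eq:order}
y_k(t)>\tfrac12\qquad(t\geq t_*,\ 0\leq k<M).
\end{equation}
Otherwise, let $t_1>t_*$ be the first time at which some $y_k$ equals $1/2$. All $z_j$ are positive up to $t_1$, so all their held levels are nonnegative. Just before $t_1$, we have $y_k\leq3/4$. Both $V_k$ and $V_{k+1}$ then hold the level $0$ for $z_k$. For an inner layer, this follows from $\eta\leq1/8$. For an outer layer, \eqref{eq:outer} gives $z_k(s)\leq\Delta(t)\leq\Delta(s)$. Hence $\dot\xi_k\geq0\geq\dot\xi_{k+1}$, and $y_k$ increases just before $t_1$, a contradiction. In particular, $\dot\xi_0\leq0$ at all times.

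\emph{Step 2: the outer layer holds the load.} Define $\beta_1\coloneqq1+2\eta$ and $\beta_{k+1}\coloneqq\beta_k+2n_k$. Note that $k<\beta_k\leq2mn_{k-1}$ for $1\leq k\leq m$. We claim that
\begin{equation}\label{eq:barrier}
\xi_0(t)-\xi_k(t)<\beta_k\Delta(t)\qquad(t\geq t_*,\ 1\leq k\leq m).
\end{equation}
This is true at $t_*$. Suppose that equality first occurs at time $t_1$, for the index $k$.

At $t_1$, we have $y_0=1+2\eta$ if $k=1$, and $y_{k-1}\geq2n_{k-1}$ if $k\geq2$. In both cases, $V_k$ holds a level of at least $n_{k-1}$ for $z_{k-1}$ near $t_1$. It also holds a level of at most $n_k$ for $z_k$. Indeed, $y_k(t_1)\leq2n_k$ if $k<m$, and no level exceeds $R_0=n_m$. By \eqref{eq:layers} and \eqref{eq:capacity}, just before $t_1$ we have
\[
\dot\xi_k\geq2(c_kn_{k-1}-n_k)\Delta>2\omega mn_{k-1}\Delta\geq\omega\beta_k\Delta .
\]
Since $\dot\xi_0\leq0$, the function $\xi_0-\xi_k-\beta_k\Delta$ decreases just before $t_1$. This contradiction proves \eqref{eq:barrier}.

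From \eqref{eq:order} and \eqref{eq:barrier}, we obtain $y_1+\eta<\beta_2-1/2+\eta\leq2n_1+1$. Hence $V_1$ holds a level of at most $n_1$ for $z_1$. Therefore, for $t\geq t_*$,
\begin{equation}\label{eq:pinned}
y_0(t)<1+2\eta,\qquad\dot\xi_1(t)\geq-2n_1e^{\omega h}\Delta(t)\geq-(b+n_1)\Delta(t).
\end{equation}

\emph{Step 3: each move of $V_0$ is short.} Call a sampling time $s$ of $V_0$ \emph{active} if $y_0(s)>1$. Then $s>t_*$, and $\nu(y_0(s))=1$ by \eqref{eq:pinned}. The layer $V_0$ moves only between an active time $s$ and its next sampling time $s'$. On this interval,
\[
\dot\xi_0=-2b\Delta(s),\qquad\dot z_0\leq-(b-n_1)\Delta(s).
\]
By \eqref{eq:outer}, $s'-s\leq\sigma/(b-n_1)$. Hence $\xi_0$ decreases by at most $2K\sigma\Delta(s)$ on $[s,s']$.

\emph{Step 4: moves are rare.} We claim that active times are at least $\sigma/(4\omega)$ apart. Suppose that $s<\tilde s$ are active and $\tilde s-s<\sigma/(4\omega)$. Since $\sigma\leq\omega\tau$, no sample of $V_0$ in $(s,\tilde s]$ is caused by the time-out. Let $\hat z(t)$ be the value of $z_0$ at the latest sampling time of $V_0$ in $[0,t]$, and define
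\[
\varphi(t)\coloneqq\frac{\hat z(t)}{\sigma\Delta(t)},\qquad I\coloneqq\omega\int_s^{\tilde s}\varphi(t)\,dt .
\]
Between samples, $\dot\varphi=\omega\varphi$. At each sample in $(s,\tilde s]$, equality is reached in \eqref{eq:outer}, so $\varphi$ jumps by exactly $\pm1$. Thus $\varphi(\tilde s)-\varphi(s)-I$ is an integer. Both $\sigma\varphi(s)$ and $\sigma\varphi(\tilde s)$ belong to $(1,1+2\eta)$. Hence $I$ is within $2\eta/\sigma$ of an integer.

On the other hand, $0<\sigma\varphi\leq y_0+\sigma\leq2$, which gives $I<1/2$. Moreover, $\sigma\varphi>1$ on $[s,s+\tau_0)$, and $s+\tau_0\leq\tilde s$. By \eqref{eq:h}, $I>\omega\tau_0/\sigma\geq2\eta/\sigma$. So the distance from $I$ to the integers exceeds $2\eta/\sigma$, a contradiction.

\emph{Step 5.} By Steps~3 and 4, the total displacement of $V_0$ is at most
\[
2K\sigma\ell\sum_{j=0}^\infty e^{-j\sigma/4}\leq2K\sigma\ell\Big(1+\frac4\sigma\Big)\leq9K\ell .
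\]
By symmetry, the same bound holds for $V_M$. Hence, for all $t\geq0$,
\[
\xi_0(t)-\xi_M(t)\geq(M-18K)\ell\geq M\ell/2=\osc(x(0))/2.\qedhere
\]
\end{proof}

\subsection{Fast zooming}
When $\omega$ is too large for \eqref{eq:capacity}, a simpler obstruction applies.

\begin{lemma}\label{lem:fast}
Suppose that $\omega p|H|\geq4R$. For every common threshold and every sufficiently small common time-out $h$, the solution starting from \eqref{eq:initial} satisfies $\osc(x(t))\geq\ell$ for all $t\geq0$.
\end{lemma}
\begin{proof}
For small $h$, we have $e^{\omega h}\leq2$, and all agents sample with period $h$ by Lemma~\ref{lem:basic}.b). The contributions of the edges inside a copy of $H$ then cancel in the sum of its inputs. Only one edge leaves the copy, so this sum is at most $2R\Delta(t)$ in absolute value. It vanishes before $t_*$. The mean state of each copy therefore moves by at most $2R\ell/(\omega|H|)\leq p\ell/2$. Initially, the two means differ by at least $(p+1)\ell$.
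\end{proof}

\subsection{Main result}
Let $R_{\rm safe}(N,d)$ be the least $R$ that is safe for all connected graphs with $N$ vertices and maximum degree at most $d$. Define $R_{\rm con}(N,d)$ in the same way for convergent $R$.

\begin{theorem}\label{thm:main}
There is an absolute constant $N_0$ such that the following statements hold for all $N\geq N_0$.
\begin{enumerate}[a)]
\item For $4\leq d\leq N-1$,
\[
\frac{Nd}{5000}<R_{\rm con}(N,d)\leq R_{\rm safe}(N,d)\leq300Nd+1 .
\]
\item Without a restriction on the degrees,
\[
\frac{N^2}{8}-6N^{3/2}<R_{\rm con}(N,N-1)\leq\frac{N^2}{8}+3 .
\]
\end{enumerate}
In each case, there is a single graph for which no $R$ up to the lower bound is convergent.
\end{theorem}

\begin{proof}
The upper bounds follow from Theorems~\ref{thm:safe} and \ref{thm:clip}. Both Proposition~\ref{prop:jam} and Lemma~\ref{lem:fast} allow any $\rho$ and arbitrarily small thresholds and time-outs. For the lower bounds, it is therefore enough to choose $b$, $m$, and $p$ so that one of the two applies for each $\omega>0$.

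a) Let $b\coloneqq\min\{d-1,\lfloor N/10\rfloor\}$, let $m$ be the largest integer with $2^m(b+1)\leq N/2$, and choose $p$ so that there are $N$ vertices. For large $N$, we have $b\geq3$, $m\geq2$, and
\[
d\leq11b,\qquad p\geq\frac N2,\qquad|H|\geq\frac N9,\qquad c_2\cdots c_m=2^{m-2}b\geq\frac{3N}{64}.
\]
Let $R\leq Nd/5000$. Then $R\leq11Nb/5000$.

Suppose that $\omega\leq1/(10m^2)$, and put $\alpha\coloneqq\omega m\leq1/20$. Define $n_0\coloneqq1$, $n_m\coloneqq R_0$, and
\[
n_{k-1}\coloneqq\Big\lfloor\frac{n_k}{c_k-\alpha}\Big\rfloor+1\qquad(k=m,\dots,2).
\]
Then \eqref{eq:capacity} holds for $k\geq2$, and $1\leq n_{k-1}\leq n_k$ because $c_k-\alpha>1$. Since $\prod_{k=2}^m(1-\alpha/c_k)\geq1-m\alpha/2\geq0.95$, iteration gives
\[
n_1\leq\frac{R_0}{0.95\,c_2\cdots c_m}+1+\frac1{b-\alpha}\sum_{j=0}^\infty(2-\alpha)^{-j}\leq0.03b+1.7\leq\frac{2b}3 .
\]
Hence \eqref{eq:capacity} also holds for $k=1$, and $K\leq3$. Since $M\geq N/2\geq108$ for large $N$, Proposition~\ref{prop:jam} applies.

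Suppose that $\omega>1/(10m^2)$. From $b\leq2^{-m-1}N$ and $m^22^{-m}\leq9/8$, we obtain
\[
4R\leq\frac{44Nb}{5000}\leq\frac{N^2}{200m^2}\leq\omega p|H| ,
\]
and Lemma~\ref{lem:fast} applies.

b) Let $m\coloneqq2$, $b\coloneqq\lfloor(N-18\sqrt N)/4\rfloor$, and $p\coloneqq N-4b-2$. Then $M=p+5\geq18\sqrt N\geq36\sqrt b$. Put $B\coloneqq b-\sqrt b=N/4-5\sqrt N+O(1)$, so that
\[
2B(B-1)=N^2/8-5N^{3/2}+O(N).
\]
For large $N$, every $R\leq N^2/8-6N^{3/2}$ thus satisfies $R_0\leq B(B-1)$.

If $2\omega<\sqrt b$, take $n_1\coloneqq\lfloor R_0/B\rfloor+1$ and $n_2\coloneqq R_0$. Then $n_1\leq R_0$, $n_1\leq B<b-2\omega$, and $(b-2\omega)n_1>R_0$. Moreover, $K\leq\sqrt b$. Hence Proposition~\ref{prop:jam} applies. If $2\omega\geq\sqrt b$, then $\omega p|H|\geq(9/4-o(1))N^2\geq4R$, and Lemma~\ref{lem:fast} applies.
\end{proof}

\begin{remark}
The solutions constructed above do not reach consensus, so they violate \eqref{eq:unsat}. Until the first violation, they are solutions of the algorithm in \cite{Wakaiki2022}. The lower bounds on safe $R$ therefore do not depend on clipping.

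Saturation does not require an exactly layered initial state either. The sampling times and the displacement $x(t)-x(0)$ are determined by the levels read so far, and there are countably many finite sequences of levels. Hence, for all but countably many $\ell$, no sample falls on a discontinuity of $\nu$. For such $\ell$, every initial state close to \eqref{eq:initial} produces the same levels up to the first violation of \eqref{eq:unsat}, and violates it as well.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
For guarantees that cover all sufficiently small thresholds and time-outs, the number of levels in \cite{Wakaiki2022} can be reduced to order $Nd$. For $d\geq4$, no further reduction of the worst-case order is possible. With clipping, the worst case over all connected graphs is asymptotic to $N^2/8$.

We have not determined the leading constant of $R_{\rm safe}$, and our lower bound does not cover $d\leq3$. It also remains open whether a comparable jam occurs when all agents share both a small threshold and a small time-out, or when the tuning is fixed first and $\omega$ then tends to zero.

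\appendix
\section*{Appendix A: Proof of Proposition~\ref{prop:heat}}
We stop the random walk from $w$ when it reaches $v$, and then estimate the effect of the resulting time shift. This strategy is familiar from bounds on mixing times \cite{Aldous1982,Oliveira2012}. Here the shift must be controlled over all times without a logarithmic loss.

Consider the continuous-time Markov chain with generator $-L$, and let $T$ be its hitting time of $v$. Define
\[
\pi_t\coloneqq e^{-Lt}e_v,\qquad r(t)\coloneqq\pi_t(v),\qquad\mu(t)\coloneqq\sum_i\mathbb P_i(T\leq t).
\]
By the spectral theorem, $r$ is positive and nonincreasing. Let $L_v$ be the positive definite matrix obtained from $L$ by deleting the row and column of $v$. For $i\neq v$, we have $\mathbb P_i(T>t)=(e^{-L_vt}\mathbf 1)_i$, and the density of $T$ under $\mathbb P_i$ is the $i$-th entry of $\psi(t)\coloneqq L_ve^{-L_vt}\mathbf 1$. If $\theta_k>0$ are the eigenvalues of $L_v$, then there are weights $\alpha_k\geq0$ such that
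\begin{equation}\label{eq:spectral}
\mu(t)=1+\sum_k\alpha_k(1-e^{-\theta_kt}),\qquad\|\psi'(t)\|_2^2=\sum_k\alpha_k\theta_k^4e^{-2\theta_kt}.\tag{A1}
\end{equation}
Thus $\mu$ is concave and increases from $1$ to $N$. In particular, $\mu(s)\leq(s/a)\mu(a)$ for $s\geq a>0$. Since $L_v\mathbf 1$ is the indicator vector of $\mathcal N_v$,
\begin{equation}\label{eq:mu}
\mu'(t)=\sum_{j\in\mathcal N_v}\mathbb P_j(T>t)\geq\mathbb P_w(T>t).\tag{A2}
\end{equation}

By symmetry of $L$ and the strong Markov property, $\pi_t(i)=\int_0^t\psi_i(s)r(t-s)\,ds$ for $i\neq v$. Summing over all vertices yields
\[
1=r(t)+\int_0^t\mu'(s)r(t-s)\,ds\geq r(t)\mu(t).
\]
Integrating the equality over $[0,2a]$ gives $2a=\int_0^{2a}r(s)\mu(2a-s)\,ds$. Consequently, for $a>0$,
\begin{equation}\label{eq:return}
r(a)\leq\frac1{\mu(a)},\qquad\int_0^ar(s)\,ds\leq\frac{2a}{\mu(a)}.\tag{A3}
\end{equation}
For $y\geq0$, we have $y^2\leq e^y-1$, and hence $y^4e^{-2y}\leq1-e^{-y}$. By \eqref{eq:spectral}, $\|\psi'(s)\|_2^2\leq\mu(s)/s^4\leq\mu(a)/(as^3)$ for $s\geq a$. Therefore,
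\begin{equation}\label{eq:psi}
\int_a^\infty\|\psi'(s)\|_1\,ds\leq\frac{2\sqrt{N\mu(a)}}{a}.\tag{A4}
\end{equation}

We next bound the length of the curve $t\mapsto\pi_t$. Split $r$ into $\min\{r,r(a)\}$ and a remainder supported on $[0,a]$. For $i\neq v$ and $t\geq2a$, differentiating the two convolutions gives
\[
\dot\pi_t(i)=r(a)\psi_i(t)+\int_0^{t-a}\psi_i(s)r'(t-s)\,ds+\int_0^a\psi_i'(t-s)\big(r(s)-r(a)\big)\,ds .
\]
Let $a<a'\leq\infty$, and integrate absolute values over $[2a,2a']$. Each of the first two terms contributes at most $r(a)\mathbb P_i(T\leq2a')$. The coordinate $v$ contributes at most $r(a)$. Using \eqref{eq:return}, and \eqref{eq:psi} for the third term, we obtain
\begin{equation}\label{eq:block}
\int_{2a}^{2a'}\|\dot\pi_t\|_1\,dt\leq\frac{2\mu(2a')}{\mu(a)}+4\sqrt{\frac N{\mu(a)}}.\tag{A5}
\end{equation}
Set $a_0\coloneqq a$. If $2\mu(a_j)<N$, define $a_{j+1}$ by $\mu(a_{j+1})=2\mu(a_j)$. Otherwise, set $a_{j+1}\coloneqq\infty$ and stop. In both cases, $\mu(2a_{j+1})\leq4\mu(a_j)$. For the pair $(a_j,a_{j+1})$, the right-hand side of \eqref{eq:block} is thus at most $12\sqrt{N/\mu(a_j)}$. Summing the geometric series gives
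\begin{equation}\label{eq:length}
\int_{2a}^\infty\|\dot\pi_t\|_1\,dt\leq41\sqrt{\frac N{\mu(a)}}.\tag{A6}
\end{equation}
Bounding $\|\pi_{t+a}-\pi_t\|_1$ by $2$ for $t\leq2a$ and using \eqref{eq:length} for $t\geq2a$, we obtain
\begin{equation}\label{eq:shift}
\int_0^\infty\|\pi_{t+a}-\pi_t\|_1\,dt\leq4a+41a\sqrt{\frac N{\mu(a)}}.\tag{A7}
\end{equation}

Finally, the strong Markov property gives
\[
\|e^{-Lt}(e_v-e_w)\|_1\leq2\,\mathbb P_w(T>t)+\mathbb E_w\big[\|\pi_t-\pi_{t-T}\|_1;\ T\leq t\big].
\]
By \eqref{eq:shift} with $a=T$, the integral of the right-hand side over $t\geq0$ is at most
\[
6\,\mathbb E_w[T]+41\sqrt N\,\mathbb E_w\big[T/\sqrt{\mu(T)}\big].
\]
From \eqref{eq:mu}, we have $\mathbb E_w[T]\leq N$ and, since $\mu$ is increasing,
\[
\mathbb E_w\bigg[\frac T{\sqrt{\mu(T)}}\bigg]\leq\int_0^\infty\frac{\mathbb P_w(T>t)}{\sqrt{\mu(t)}}\,dt\leq\int_0^\infty\frac{\mu'(t)}{\sqrt{\mu(t)}}\,dt\leq2\sqrt N .
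\]
The total is at most $6N+82N=88N$. \qed

\end{document}
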